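# Conditional Lower Bounds for Efficient Recovery of Linearly Mixed Sparse Sources With Any Dictionary

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear mixing multiple measurement vector (MMV) problem, $L$ sources of length $N$, each with at most $r$ nonzero entries, are mixed by an unknown matrix and then compressed. The uniqueness condition of Fouladi et al. requires $(L+1)r$ measurements. For polynomially conditioned mixtures, a random dictionary and exhaustive search need only $O(L+r\log N)$. We show, under hardness assumptions for circuits, that no dictionary makes this additive bound attainable efficiently for arbitrary sources. Suppose that a sparse vector planted in a random subspace is hard to detect beyond the spectral threshold. If $r=N^x$ and $L=N^y$, with $x,y<1$ and $3x+2y>4$, then efficient support recovery needs $(1-o(1))N$ measurements, even when the noise is exponentially small. For $r=L$, this separates $O(L\log L)$ measurements from $L^{5/4-\epsilon}$. Subexponential hardness of learning parity with noise gives a superpolylogarithmic separation when $L$ is any fixed power of $N$ below one and the data have polylogarithmically many bits. Both bounds allow the dictionary and the decoder to be designed together.**

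***Index Terms*—Multiple measurement vectors (MMV), compressed sensing, blind source separation, computational lower bounds, planted sparse vector, learning parity with noise (LPN).**

## I. Introduction

In the single measurement vector (SMV) problem, an $r$-sparse vector $x\in\mathbb R^N$ is estimated from $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$. When $\Phi$ can be chosen, fast decoding costs little. Convex optimization is stable with $O(r\log(N/r))$ measurements [1], and this order is necessary for stable sparse approximation by any method [2].

The multiple measurement vector (MMV) problem replaces $x$ by a matrix with few nonzero rows [3], [4]. Motivated by heart rate estimation, Fouladi, Chiu, Rao and Balasingham [5] introduced the model

$$Y=\Phi X,\qquad X=SA. \tag{1}$$

The columns of $S\in\mathbb R^{N\times L}$ are sparse sources, and $A\in\mathbb R^{L\times L}$ is an unknown invertible matrix. The main quantity to be recovered is the set of nonzero rows of $X$. For $r$-sparse sources, Theorem 2 of [5] shows that $X$ is unique if

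$$(L+1)r<\operatorname{Spark}(\Phi). \tag{2}$$

That theorem places no restriction on the amplitudes of the sources or on the overlap of their supports.

Condition (2) is multiplicative in $r$ and $L$. If $A$ is known, the factor $L$ disappears, because the channels can be unmixed first [5], [6]. If $A$ is unknown and $\Phi$ is random, a union of subspaces argument [7] gives the additive bound $O(L+r\log N)$, using exhaustive search. The SMV case suggests that a well designed dictionary should attain a similar bound in polynomial time. We show that, under either of two hardness assumptions, no dictionary does.

Earlier hardness results do not address this question. The NP-hardness of sparse approximation concerns a dictionary chosen by an adversary [8]. The computational gaps for sparse regression with correlated features [9], [10] and for mixed sparse regression [11] concern prescribed random designs. The bound in [2] covers all designs, but it is information theoretic, so it cannot separate fast decoders from slow ones. We are not aware of an earlier computational lower bound for (1) that holds for every dictionary.

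Our approach is to construct a mixture whose last channel looks like Gaussian noise, independent of the other channels. An efficient decoder cannot compress this channel, although subtracting a hidden combination of the other channels makes it sparse. The principle that pseudorandom data cannot be compressed efficiently goes back to Yao [12]. The difficulty is to produce such data within the real linear model (1), with every source sparse.

The contributions are the following:

- Under a planted sparse vector assumption, efficient schemes need $(1-o(1))N$ measurements in a range where $r+L$ is polynomially smaller than $N$ (Theorem 2).
- Under the same assumption, they need $r^{3/4}L^{1/2-\epsilon}$ measurements when $r=L^z$ with $2/3<z<2$, and $N\ge r^{3/4}L^{1/2}$ is polynomial in $L$ (Corollary 1).
- Under subexponential LPN, and at polylogarithmic precision, a superpolylogarithmic gap persists even when $L$ is an arbitrarily small power of $N$ (Theorem 3).

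Section II states the problem and the assumptions. Section III gives the bound for exhaustive search. Section IV presents the lower bounds, and Section V describes the construction behind them. Section VI concludes. The proofs are in the appendices.

Notations:

- $\|\cdot\|_0$, $\|\cdot\|_2$ and $\|\cdot\|_{\mathcal F}$ denote the number of nonzero entries, the Euclidean or spectral norm, and the Frobenius norm.
- $\operatorname{supp}(X)$ is the set of nonzero rows of $X$, and $e_j$ is the $j$th coordinate vector.
- $[Y]_b$ is obtained by rounding each entry down to a multiple of $2^{-b}$ and clipping it to $[-2^b,2^b]$.
- $\log$ has base 2. "With high probability" means with probability $1-o(1)$.

## II. Problem Statement

### A. Signals and recovery schemes

We restrict the conditioning of the signals so that recovery is possible with $O(\log N)$ bits of precision.

**Definition 1.** *The class $\mathcal X(N,L,r)$ consists of the matrices $X=SA$ such that:*

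- *every column of $S$ has at most $r$ nonzero entries;*
- *all $L$ singular values of $S$, and all those of $A$, lie in $[N^{-3},N^3]$;*
- *every nonzero row of $X$ has norm at least $N^{-3}$.*

**Definition 2.** *A scheme with $M$ measurements and precision $b$ is a random pair $(\Phi,\mathcal D)$, where $\Phi\in\mathbb R^{M\times N}$, $\|\Phi\|_2\le1$, and $\mathcal D$ is a Boolean circuit, such that*

$$\Pr\left\{\mathcal D\big([\Phi X+2^{-b}W]_b\big)=\operatorname{supp}(X)\right\}\ge\frac23 \tag{3}$$

*for each $X\in\mathcal X(N,L,r)$. Here $W$ is an independent standard Gaussian matrix. A family of schemes is efficient if $b$ and the size of $\mathcal D$ are bounded by a polynomial in $N$.*

**Remark 1.** The pair $(\Phi,\mathcal D)$ may take unlimited time to design, and the decoder may contain secret information about $\Phi$. The definition covers the ICASBL and FASTICASBL algorithms of [5] whenever they run for polynomially many steps on numbers of polynomial length. An estimate of $X$ with error below $N^{-3}/2$ determines its support, so our lower bounds also apply to stable estimation of $X$.

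### B. Hardness assumptions

In the planted sparse vector problem [13], [14], one observes $G\in\mathbb R^{k\times n}$. Under the null distribution, $G$ is standard Gaussian. Under the planted distribution,

$$G=[\,v\ \ Z\,]\,O, \tag{4}$$

where $v$, $Z$ and $O$ are independent, $Z\in\mathbb R^{k\times(n-1)}$ is standard Gaussian, and $O$ is a uniformly random orthogonal matrix. The entries of $v$ are independent. Each is zero with probability $1-\rho$ and $\mathcal N(0,1/\rho)$ otherwise.

**Assumption 1.** *Fix $c>0$ and any sequence of parameters with $k\to\infty$, $n\le k^{1-c}$ and $n\rho\ge k^{1/2+c}$. No circuits of size polynomial in $k$, reading $G$ to polynomially many bits, distinguish the two distributions with error probabilities tending to zero.*

Mao and Wein [14] show that a spectral method succeeds when $n\rho\ll\sqrt k$. For $n\rho\gg\sqrt k$, they prove that low-degree polynomials fail at detection and conjecture that recovery is hard. Assumption 1 is the detection form of this conjecture, for circuits. Statistical query bounds for a closely related model appear in [15]. The lattice algorithm of [16] requires discrete amplitudes and does not apply to (4).

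An LPN sample with secret $s\in\{0,1\}^n$ is a pair $(a,\ a\cdot s+e \bmod 2)$, where $a$ is uniform in $\{0,1\}^n$ and $e$ is Bernoulli with mean $\eta$.

**Assumption 2 (with exponent $\alpha\in(1/2,1)$).** *For some constant $\eta\in(0,1/2)$ and all large $n$, no circuit of size $2^{n^\alpha}$ distinguishes, with advantage $1/2$, independent LPN samples with a common uniform secret from uniform pairs. The circuit may read up to $2^{n^\alpha}$ samples.*

The algorithm of [17] takes time $2^{O(n/\log n)}$, which is consistent with every $\alpha<1$. Subexponential assumptions of this kind are used in cryptography [18].

## III. Recovery Without a Time Limit

Condition (2) cannot be relaxed if one dictionary must distinguish all mixtures simultaneously. Suppose that $h\in\ker\Phi$ has between $L+1$ and $(L+1)r$ nonzero entries. Split it into nonzero $r$-sparse vectors $t_0,\dots,t_L$ with disjoint supports. Then $X=[t_1\cdots t_L]$ and $X-he_L^T$ give the same observations, and the second matrix is a mixture of $t_0,\dots,t_{L-1}$.

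The guarantee (3) avoids this obstruction, because $X$ is fixed before $\Phi$ is drawn. The following baseline uses the standard union of subspaces method [7].

**Theorem 1.** *For large $N$, there is a scheme, not necessarily efficient, with precision $\lceil13\log N\rceil$ and*

$$M\le\left\lceil16L+64r\ln(eN/r)\right\rceil. \tag{5}$$

*Proof.* See Appendix A. □

## IV. Lower Bounds for Efficient Recovery

### A. A polynomial gap

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $\delta\in(0,1)$ and $x,y\in(0,1)$ with*

$$3x+2y>4. \tag{6}$$

*Let $r=N^{x+o(1)}$ and $L=N^{y+o(1)}$. Then every efficient family of schemes has $M>(1-\delta)N$ for all large $N$.*

*Proof.* See Appendix F. □

In this range, (5) is polynomially smaller than $N$. Nevertheless, observing every coordinate with $\Phi=I$ is asymptotically optimal among efficient schemes.

**Corollary 1.** *Suppose that Assumption 1 holds. Fix $z\in(2/3,2)$ and $\epsilon>0$. Let $r=\lceil L^z\rceil$ and $r^{3/4}L^{1/2}\le N\le L^{O(1)}$. Then, for large $L$, every efficient family of schemes has*

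$$M\ge r^{3/4}L^{1/2-\epsilon}. \tag{7}$$

*Proof.* See Appendix F. □

### B. Example

Let $r=L$ and $N=L^3$. The bounds compare as follows.

| Setting | Measurements |
|---|---|
| Known $A$, basis pursuit after unmixing [1] | $O(L\log L)$ suffice |
| Unknown $A$, exhaustive search | $O(L\log L)$ suffice |
| Unknown $A$, any efficient scheme, under Assumption 1 | $L^{5/4-\epsilon}$ are necessary |
| Unknown $A$, condition (2) | $L^2+L$ are required |

Thus, not knowing $A$ costs little when time is unlimited, but costs a polynomial factor when the decoder must be fast.

### C. A gap from LPN

Theorem 2 requires $L$ to be larger than $\sqrt N$. The next result allows far fewer sources.

**Theorem 3.** *Suppose that Assumption 2 holds with exponent $\alpha$. Fix $\delta,y\in(0,1)$ and $0<\theta<2-1/\alpha$. Let*

$$L=\lceil N^y\rceil,\qquad r=\left\lfloor N\,2^{-(\log N)^\theta}\right\rfloor. \tag{8}$$

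*Then every efficient family of schemes with precision $b=(\log N)^{O(1)}$ has $M>(1-\delta)N$ for all large $N$.*

*Proof.* See Appendix G. □

Here exhaustive search needs $O(r\log N)$ measurements, while efficient recovery needs about $r\,2^{(\log N)^\theta}$. If Assumption 2 holds for every $\alpha<1$, then every $\theta<1$ is allowed.

## V. Construction of the Hard Mixtures

Throughout this section, $r\to\infty$ and $r+L=o(N)$. Put

$$m=\left\lfloor\frac{N-L-r}{r}\right\rfloor,\qquad K=mr,\qquad p=\lfloor r/4\rfloor. \tag{9}$$

Then $N-K=o(N)$. Given $F\in\mathbb R^{K\times d}$ with $d<L$, $g\in\mathbb R^K$ and $w\in\{0,1\}^p$, define the $N\times L$ matrix

$$X_0=\begin{bmatrix}F&0&g\\0&I_{L-d-1}&0\\0&0&1\\0&0&N^{-2}w\\0&0&0\end{bmatrix}. \tag{10}$$

We call the first $K$ rows *cover rows* and the $p$ rows containing $w$ *probe rows*. Let $X$ be obtained from $X_0$ by a row permutation $\pi$. Given $\pi$, the support of $X$ determines $w$.

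Fix a scheme and draw $w$ and $\pi$ uniformly. Let $\psi(F,g)$ be the probability that the decoder classifies all probe rows correctly. This probability is over $w$, $\pi$, the scheme and the noise. It is defined for every $(F,g)$.

**Definition 3.** *The pair $(F,g)$ is admissible if:*

- *the columns of $F$ are $r$-sparse, and its $d$ singular values lie in $[1,N]$;*
- *$\|g\|_2\le N$ and $\min_j|g_j|\ge N^{-2}$;*
- *$\|g-Fc\|_0\le r/2$ for some $c$ with $\|c\|_2\le N$.*

**Lemma 1.** *For large $N$, every admissible pair has $\psi(F,g)\ge2/3$.*

*Proof.* See Appendix B. □

If $g$ is truly Gaussian, it hides the probe rows from every decoder. The next lemma shows that this remains true after conditioning on fairly rare events.

**Lemma 2.** *Fix $\delta\in(0,1)$ and let $M\le(1-\delta)N$. Suppose that the law of $(F,g)$ has density at most $\Lambda$ with respect to a law under which $g\sim\mathcal N(0,I_K)$ is independent of $F$. Then*

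$$\mathbf E\,\psi(F,g)\le o(1)+2\Lambda\,2^{-\delta p/8}, \tag{11}$$

*where the $o(1)$ term does not depend on the scheme or on the law.*

*Proof.* See Appendix C. □

For an efficient scheme, the difference between these two cases can be detected by a small circuit.

**Lemma 3.** *The function $\psi$ is $2^b$-Lipschitz in the Frobenius norm of $[F\ g]$. If the scheme is efficient, then $\psi$ can be computed to any inverse polynomial accuracy, on all inputs with entries in $[-N,N]$, by a polynomial-size circuit reading quantized inputs. The same holds if some entries are fixed and others are averaged over any joint distribution with values in $[-N,N]$.*

*Proof.* See Appendix D. □

To make the columns of $F$ sparse, we assemble it from blocks. Given $G_i=[F_i\ \ g^{(i)}]\in\mathbb R^{r\times n}$ for $1\le i\le m$, set

$$F=\operatorname{diag}\{F_1,\dots,F_m\},\qquad g=(g^{(1)};\dots;g^{(m)}), \tag{12}$$

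and write $\psi(G_1,\dots,G_m)$ for $\psi(F,g)$.

Replacing Gaussian blocks by planted blocks one at a time gives a test with advantage only of order $1/m$. This does not contradict Assumption 1. The next lemma obtains a nearly perfect test from the fact that (3) holds for each signal. Its proof adapts the iterative arguments of Impagliazzo [19] and of Fortnow and Santhanam [20].

**Lemma 4.** *Let the scheme be efficient, and let $\mathcal G$ be a nonempty set of $r\times n$ matrices with entries in $[-N,N)$. Suppose that:*

1. *$\psi\ge2/3$ on $\mathcal G^m$;*
2. *$\mathbf E\,\psi(U_1,\dots,U_m)\le1/6$ whenever the $U_i$ are independent standard Gaussian matrices, each conditioned on the same set of probability at least $1/N$.*

*Then a polynomial-size circuit accepts every matrix in $\mathcal G$ and accepts a standard Gaussian matrix with probability less than $1/N$.*

*Proof.* See Appendix E. □

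## VI. Conclusion

We examined how far the measurement requirement of the linear mixing MMV model can be reduced. Randomization reduces it from $(L+1)r$ to $O(L+r\log N)$. Under either hardness assumption, and in the stated parameter ranges, efficient decoders cannot attain this bound with any dictionary.

The hard sources have overlapping supports, and the last source depends on the others. They are permitted by the uniqueness theorem of [5], but our bounds make no claim about disjoint or independently drawn sources. For $r=L$ and $N=L^3$, Assumption 1 places the optimal exponent of $L$ for efficient schemes between $5/4$ and $2$. Its exact value remains open.

## Appendix A: Proof of Theorem 1

Fix $X$, and let $V$ be its column space. Consider the $\binom Nr$ subspaces $V+\mathbb R^T$, where $\mathbb R^T$ is the coordinate subspace of a set $T$ of size $r$. Each has dimension at most $L+r$. We first choose $\Phi$ so that, with high probability,

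$$\|\Phi u\|_2\ge\frac{\|u\|_2}{2N} \tag{13}$$

on all these subspaces.

If the right side of (5) is at least $N$, take $\Phi=I$. Otherwise, let $M$ equal that value, and let $\Psi$ have independent $\mathcal N(0,1/M)$ entries. An $M\times k$ standard Gaussian matrix has smallest singular value below $\sqrt M-\sqrt k-t$ with probability at most $e^{-t^2/2}$ [21]. Since $L+r\le M/16$, we have $\|\Psi u\|_2\ge\|u\|_2/2$ on all the subspaces, except with probability

$$\binom Nr e^{-M/32}\le e^{-M/64}=o(1).$$

Markov's inequality gives $\|\Psi\|_2\le N$ with high probability. Hence $\Phi=\Psi/\max\{1,\|\Psi\|_2\}$ satisfies (13).

Let $\bar Y$ be the quantized observation and put $\nu=N^22^{-b}$. With high probability, no entry is clipped and $\|\bar Y-\Phi X\|_{\mathcal F}\le\nu$. The decoder selects any $X'=S'A'\in\mathcal X(N,L,r)$ satisfying the same inequality.

Each column of $(X-X')A'^{-1}=XA'^{-1}-S'$ lies in one of the subspaces above. Therefore,

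$$\|X-X'\|_{\mathcal F}\le\|A'\|_2\cdot2N\cdot2\nu\,\|A'^{-1}\|_2\le4N^{-4}.$$

Thresholding the row norms of $X'$ at $N^{-3}/2$ gives $\operatorname{supp}(X)$. The decoder has finitely many possible inputs, so it is a Boolean circuit. □

## Appendix B: Proof of Lemma 1

Let $S$ be obtained from $X$ by replacing $g$ with $f=g-Fc$. Extend $c$ by zeros to $\tilde c\in\mathbb R^L$, and put $A=I+\tilde ce_L^T$. Then $X=SA$ and $A^{-1}=I-\tilde ce_L^T$. Both $A$ and $A^{-1}$ have norm at most $N+1$.

The first $L-1$ columns of $S$ are $r$-sparse. The last has at most $r/2+1+p\le r$ nonzero entries.

Since $\|f\|_2\le N+N^2$, we have $\|S\|_2\le N^3$. Write $u=(u_1;u_2)$ with $u_1\in\mathbb R^d$. The identity rows of $S$ give $\|u_2\|_2\le\|Su\|_2$. The cover rows give

$$\|u_1\|_2\le\|Fu_1\|_2\le\|Su\|_2+\|f\|_2\|u_2\|_2.$$

Thus $\|u\|_2\le(2+\|f\|_2)\|Su\|_2\le N^3\|Su\|_2$.

Every nonzero row of $X$ has norm at least $N^{-2}$. Hence $X\in\mathcal X(N,L,r)$ for every $w$ and $\pi$, and (3) proves the lemma. □

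## Appendix C: Proof of Lemma 2

Fix $\Phi$. Let $C$ be the set of positions of the cover rows, and let $R$ be its complement. Call a probe position $j$ *hidden* if there is $h^{(j)}\in\ker\Phi$, supported on $C\cup\{j\}$, with

$$h^{(j)}_j=1,\qquad\|h^{(j)}\|_2\le2/\sqrt\delta. \tag{14}$$

We first show that at least $\delta p/4$ probes are hidden with high probability over $\pi$, uniformly in $\Phi$.

Let $\Pi$ be the orthogonal projector onto $\ker\Phi$. Its trace is at least $\delta N$, and its diagonal entries lie in $[0,1]$. Thus at least $\delta N/2$ positions satisfy $\Pi_{jj}\ge\delta/2$. The number of probes at these positions is hypergeometric, with mean at least $\delta p/2$ and variance at most $p$. It is at least $\delta p/3$ with high probability.

For a probe at position $j$, let $P_j$ be the orthogonal projector onto

$$\operatorname{span}\{\Pi e_i:i\in R\setminus\{j\}\}.$$

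Given $R\setminus\{j\}$, the position $j$ is uniform among $K+1$ possibilities. Consequently,

$$\mathbf E\,(P_j)_{jj}\le\frac{N-K}{K+1}=o(1).$$

By Markov's inequality, with high probability at most $\delta p/12$ probes have $(P_j)_{jj}>\delta/4$. At least $\delta p/4$ probes therefore satisfy $\Pi_{jj}-(P_j)_{jj}\ge\delta/4$.

For such a probe, put $h=(\Pi-P_j)e_j\in\ker\Phi$. For $i\in R\setminus\{j\}$, we have $h_i=\langle\Pi e_i,h\rangle=0$. Since $\Pi-P_j$ is an orthogonal projector, $h_j=\|h\|_2^2\ge\delta/4$. Thus $h/h_j$ satisfies (14).

Now suppose that $g$ is Gaussian and independent of $F$. Fix a permutation whose set $J$ of hidden probes has size at least $\delta p/4$. Also condition on $\mathcal D$, $F$, the noise, and the probe bits outside $J$. By (14), the observation depends on $g$ and $w_J$ only through $g+\mu_w$, where

$$\mu_w=-N^{-2}\sum_{j\in J}w_jh^{(j)}_C.$$

Here coordinates are indexed by their permuted positions. For large $N$, $\|\mu_w\|_2\le1$.

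The decoder defines disjoint decision regions $E_w\subset\mathbb R^K$, one for each value of $w_J$. Let $\gamma$ be the standard Gaussian measure. The likelihood ratio of a Gaussian shift by $\mu$ has second moment $e^{\|\mu\|_2^2}$. Two applications of the Cauchy–Schwarz inequality bound the success probability by

$$2^{-|J|}\sum_w\Pr\{g+\mu_w\in E_w\}\le\sqrt e\,2^{-|J|}\sum_w\gamma(E_w)^{1/2}\le2\cdot2^{-\delta p/8}.$$

Changing the law of $(F,g)$ multiplies this contribution by at most $\Lambda$. The event that too few probes are hidden depends only on $(\Phi,\pi)$, so it still contributes $o(1)$. □

## Appendix D: Proof of Lemma 3

Two Gaussian matrices with entry variance $2^{-2b}$, whose means differ by $\Delta$, are at total variation distance at most $2^b\|\Delta\|_{\mathcal F}$. Since $\|\Phi\|_2\le1$, this proves the Lipschitz bound.

Let $\xi$ be the required accuracy. Round the entries of $\Phi$ and $X$ to $B=b+O(\log(N/\xi))$ binary places. By the same total variation bound, this changes the success probability by at most $\xi/2$.

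Fix the random choices $(\Phi,\mathcal D,\pi,w,W)$. The entries of the rounded product are multiples of $2^{-2B}$. Rounding the noise $2^{-b}W$ down to this grid does not change the quantized observation. The success indicator is therefore a polynomial-size circuit in the rounded entries of $(F,g)$.

We remove the randomness by Adleman's argument [22]. Average these circuits over $T$ independent choices. For a fixed rounded input, Hoeffding's inequality bounds the probability of an error above $\xi/2$ by $2e^{-T\xi^2/2}$. There are $2^{\operatorname{poly}(N)}$ rounded inputs. Hence, for some polynomial $T$, one list of choices works for all inputs, and we build it into the circuit.

Fixed entries are also built into the circuit. Averaged entries are included among the random choices. Their distribution need not be efficiently samplable. □

## Appendix E: Proof of Lemma 4

Let $\gamma$ be the standard Gaussian measure on $r\times n$ matrices. We construct decreasing sets $\mathcal B_t\supseteq\mathcal G$, each recognized by a circuit. Let $\mathcal B_0$ be the set of matrices with entries in $[-N,N)$.

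Suppose that $\gamma(\mathcal B_t)\ge1/N$. Let $U_1,\dots,U_m$ be independent with law $\gamma(\cdot\mid\mathcal B_t)$, and define

$$\beta_i(G_1,\dots,G_i)=\mathbf E\,\psi(G_1,\dots,G_i,U_{i+1},\dots,U_m).$$

Then $\beta_0\le1/6$, while $\beta_m\ge2/3$ on $\mathcal G^m$.

Put $\lambda=1/(3m)$. There exist $i$ and $G_1,\dots,G_{i-1}\in\mathcal G$ such that

$$\beta_i(G_1,\dots,G_{i-1},G)>\beta_{i-1}(G_1,\dots,G_{i-1})+\lambda\quad\text{for every }G\in\mathcal G. \tag{15}$$

Otherwise, we could choose the blocks successively in $\mathcal G$ with increments at most $\lambda$. This would give $\beta_m\le1/2$, a contradiction.

Write $f(G)$ for the left side of (15), and put $\beta=\beta_{i-1}(G_1,\dots,G_{i-1})=\mathbf Ef(U_i)$. By Lemma 3, a polynomial-size circuit $\tilde f$ approximates $f$ within $\lambda/4$ on $\mathcal B_0$. Set

$$\mathcal B_{t+1}=\mathcal B_t\cap\{\tilde f\ge\beta+3\lambda/4\}.$$

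This set contains $\mathcal G$ by (15). On it, $f\ge\beta+\lambda/2$. Markov's inequality gives

$$\frac{\gamma(\mathcal B_{t+1})}{\gamma(\mathcal B_t)}\le\frac{\beta}{\beta+\lambda/2}\le\frac1{1+\lambda/2}.$$

After $O(m\log N)$ steps, the measure falls below $1/N$. Each circuit $\tilde f$ stores samples from $\mathcal B_t$ and does not call the earlier circuits. Their sizes therefore obey one polynomial bound, and their conjunction has polynomial size. □

## Appendix F: Proofs of Theorem 2 and Corollary 1

Suppose that an efficient family has $M\le(1-\delta)N$ for infinitely many $N$. With $m$ as in (9), take

$$k=r,\qquad n=\lfloor L/m\rfloor,\qquad\rho=\frac1{4m}.$$

Then $d=m(n-1)<L$, and

$$\frac nk=N^{y-1+o(1)},\qquad\frac{n\rho}{\sqrt k}=N^{3x/2+y-2+o(1)}.$$

By (6), these parameters lie in the range of Assumption 1. Condition (6) also gives $x>2/3$. Hence $\rho r\to\infty$ and $m\log N=o(p)$.

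Let $\mathcal G$ consist of the blocks $G=[F_0\ \ g_0]\in\mathbb R^{r\times n}$ such that:

- $\|G\|_{\mathcal F}\le r$ and $\sigma_{\min}(F_0)\ge1$;
- every entry of $g_0$ has magnitude at least $N^{-2}$;
- $\|g_0-F_0c\|_0\le2\rho r$ for some $c$ with $\|c\|_2\le n$.

Any $m$ such blocks form an admissible pair through (12). Indeed, stacking their vectors $c$ leaves at most $2\rho rm=r/2$ nonzero residuals. The norm bounds follow from $n\sqrt m\le r\sqrt m\le N$. Lemma 1 gives the first hypothesis of Lemma 4.

Conditioning each of $m$ Gaussian blocks on a set of probability at least $1/N$ gives a density at most $N^m$. Since $m\log N=o(p)$, Lemma 2 gives the second hypothesis.

It remains to check that the planted matrix (4) belongs to $\mathcal G$ with high probability.

*Sparse residual.* Let $u=O^Te_1$, so that $Gu=v$. This vector is uniform on the unit sphere, and $1/n\le|u_n|\le1/2$ with high probability. For $c=-(u_1,\dots,u_{n-1})^T/u_n$, we obtain $\|c\|_2\le n$ and $g_0-F_0c=v/u_n$. Since $\rho r\to\infty$, we have $\|v\|_0\le2\rho r$ with high probability.

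*Entries.* We have $\mathbf E\|G\|_{\mathcal F}^2=rn=o(r^2)$. Given $v$ and $O$, each entry of $g_0$ is Gaussian with variance $1-u_n^2$. When $|u_n|\le1/2$, the probability that some entry has magnitude below $N^{-2}$ is $O(r/N^2)$.

*Smallest singular value.* The variable $\|v\|_2^2$ has mean $r$ and variance at most $3r/\rho=o(r^2)$. After a rotation of $\mathbb R^r$ depending on $v$, the matrix $[v\ Z]$ becomes

$$\begin{bmatrix}\|v\|_2&\zeta^T\\0&Z'\end{bmatrix},$$

with $\zeta$ and $Z'$ standard Gaussian. With high probability, $\|v\|_2$ and $\sigma_{\min}(Z')$ are at least $\sqrt r/2$, while $\|\zeta\|_2\le2\sqrt n=o(\sqrt r)$. Therefore $\sigma_{\min}(F_0)\ge\sigma_{\min}(G)\ge1$.

Lemma 4 now gives a test whose two error probabilities tend to zero. Its size is polynomial in $N$, and hence in $k$. This contradicts Assumption 1 and proves Theorem 2.

For Corollary 1, we may decrease $\epsilon$ so that

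$$\tau=3z/4+1/2-\epsilon>\max\{z,1\}.$$

Put $N_0=\lceil2r^{3/4}L^{1/2-\epsilon}\rceil$, which is at most $N$ for large $L$. Padding with zero rows maps $\mathcal X(N_0,L,r)$ into $\mathcal X(N,L,r)$. Restricting $\Phi$ to its first $N_0$ columns thus gives an efficient scheme in dimension $N_0$. The exponents $x=z/\tau$ and $y=1/\tau$ lie in $(0,1)$ and satisfy (6). Theorem 2 with $\delta=1/2$ gives $M>N_0/2$. □

## Appendix G: Proof of Theorem 3

We encrypt the bits of a Gaussian vector using LPN samples. On most rows, decryption will be a linear function of the low-degree monomials of the secret. The two devices used for this, majority amplification and interpolation of parity near the typical weight, appear in Daniely's work on learning halfspaces [23]. Such interpolation also underlies the matrix decompositions of Alman and Williams [24].

Suppose that an efficient family of the stated precision has $M\le(1-\delta)N$ for infinitely many $N$.

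*Parameters.* Choose $\alpha'\in(1/2,\alpha)$ with $\theta<2-1/\alpha'$, and put

$$n=\lceil(\log N)^{1/\alpha'}\rceil,\qquad\ell=(\log N)^\theta.$$

In this appendix, $n$ is the LPN dimension. Let $q=O(\ell)$ be an odd integer with $q\ge2\ell$ and $e^{-2(1/2-\eta)^2q}\le2^{-2\ell}$.

Let $z_0,\dots,z_0+D$ be the integers within $2\sqrt{nq}$ of $n/4$. Then $D\le4\sqrt{nq}$. Since $1/\alpha'+\theta<2$,

$$D\log n+q=o(\log N). \tag{16}$$

By the binomial theorem, the polynomial

$$P(z)=(-1)^{z_0}\sum_{j=0}^D(-2)^j\binom{z-z_0}{j}$$

equals $(-1)^z$ at each of these integers.

*One bit.* To encrypt $\beta\in\{0,1\}$, take $q$ fresh input samples $(a_i,y_i)$, and put $t_i=y_i\oplus\beta$. Write the majority function on $\{-1,1\}^q$ as

$$\operatorname{Maj}(u)=\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}\kappa_I\prod_{i\in I}u_i,\qquad|\kappa_I|\le1.$$

There is no constant term because $q$ is odd. Let $a_I$ and $t_I$ be the sums modulo two over $i\in I$. Define the real polynomial

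$$H(s)=\frac12-\frac12\sum_{I\ne\emptyset}\kappa_I(-1)^{t_I}P(a_I\cdot s), \tag{17}$$

where $a_I\cdot s$ is the integer inner product. Its coefficients depend only on the pairs $(a_i,t_i)$.

Suppose that the inputs are LPN samples. With high probability, the secret has weight within $\sqrt{nq}$ of $n/2$. Fix such a secret $s$. Each $a_I$ is uniform, so Hoeffding's inequality shows that $a_I\cdot s$ leaves the interpolation range with probability at most $2e^{-2q}$.

If no $a_I\cdot s$ leaves this range, then the sum in (17) is the majority of the signs $(-1)^{t_i+a_i\cdot s}$. If, in addition, fewer than half the samples contain errors, this majority is $(-1)^\beta$. Hence

$$\Pr\{H(s)\ne\beta\}\le2^{q+1}e^{-2q}+2^{-2\ell}\le3\cdot2^{-2\ell}. \tag{18}$$

*The pair.* Draw $g\sim\mathcal N(0,I_K)$. Let $T$ be a power of two in $[\log N,2\log N)$, and put $B=b+3\lceil\log N\rceil$. Round each $g_j$ to a nearest point $\bar g_j$ of $2^{-B}\mathbb Z\cap[-T,T)$. With high probability,

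$$2^b\|g-\bar g\|_2=o(1),\qquad\|\bar g\|_2\le N,\qquad\min_j|\bar g_j|\ge N^{-2}. \tag{19}$$

Encrypt each of the $(\log N)^{O(1)}$ binary digits of $\bar g_j+T$. Add the resulting polynomials with their binary weights, subtract $T$, and reduce using $s_i^2=s_i$. This gives a multilinear polynomial $H_j$ of degree at most $D$.

There are $d_0\le(n+1)^D$ possible monomials. The coefficients of $H_j$ have magnitude at most $O(T)\,2^qn^{O(D)}$. By (16), both quantities are $N^{o(1)}$.

Form the $K\times d_0$ matrix whose $j$th row lists the coefficients of $H_j$. Divide it into $m$ blocks of $r$ rows, and replace the first $d_0$ rows of each block by the identity matrix. Let $F$ be the block diagonal matrix with these blocks. Its columns are $r$-sparse, and its singular values lie in $[1,N]$. It has $d=md_0=N^{o(1)}<L$ columns.

*LPN samples.* Let $c$ consist of $m$ copies of the vector of monomials evaluated at $s$. Then $\|c\|_2\le\sqrt d$. By (18), the expected number of nonzero entries of $\bar g-Fc$ is at most

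$$d+N(\log N)^{O(1)}2^{-2\ell}=o(r).$$

Together with (19), this shows that $(F,\bar g)$ is admissible with high probability. Lemma 1 then gives $\psi(F,\bar g)\ge2/3$.

*Uniform samples.* The pairs $(a_i,t_i)$ are now uniform and independent of $g$. Hence $F$ is independent of $g$. Lemma 2 with $\Lambda=1$ gives $\mathbf E\,\psi(F,g)=o(1)$. By (19) and the Lipschitz bound in Lemma 3, also $\mathbf E\,\psi(F,\bar g)=o(1)$.

*The test.* Compute $F$, approximate $\psi(F,\bar g)$ within $1/10$ using Lemma 3, and accept if the result exceeds $1/3$. This test has advantage $1-o(1)$. By averaging, $\bar g$ can be fixed without reducing the advantage. The circuit size and the number of samples are at most

$$N^{O(1)}=2^{O(n^{\alpha'})}<2^{n^\alpha}.$$

This contradicts Assumption 2. □

## References

[1] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Commun. Pure Appl. Math.*, vol. 59, 2006.

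[2] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. SODA*, 2010.

[3] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado, "Sparse solutions to linear inverse problems with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[5] S. H. Fouladi, S.-E. Chiu, B. D. Rao, and I. Balasingham, "Recovery of independent sparse sources from linear mixtures using sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[6] M. Golbabaee, S. Arberet, and P. Vandergheynst, "Compressive source separation: Theory and methods for hyperspectral imaging," arXiv:1208.4505.

[7] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

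[8] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[9] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

[10] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

[11] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118.

[12] A. C. Yao, "Theory and applications of trapdoor functions," in *Proc. FOCS*, 1982.

[13] L. Demanet and P. Hand, "Scaling law for recovering the sparsest element in a subspace," *Information and Inference*, vol. 3, 2014.

[14] C. Mao and A. S. Wein, "Optimal spectral recovery of a planted vector in a subspace," arXiv:2105.15081.

[15] J. Ding and Y. Hua, "SQ lower bounds for random sparse planted vector problem," arXiv:2301.11124.

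[16] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," in *Proc. COLT*, 2022.

[17] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, vol. 50, 2003.

[18] Y. Yu and J. Zhang, "Cryptography with auxiliary input and trapdoor from constant-noise LPN," in *Proc. CRYPTO*, 2016.

[19] R. Impagliazzo, "Hard-core distributions for somewhat hard problems," in *Proc. FOCS*, 1995.

[20] L. Fortnow and R. Santhanam, "Infeasibility of instance compression and succinct PCPs for NP," *J. Comput. Syst. Sci.*, vol. 77, 2011.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[22] L. Adleman, "Two theorems on random polynomial time," in *Proc. FOCS*, 1978.

[23] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *Proc. STOC*, 2016.

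[24] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. STOC*, 2017.
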